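# ALIGNED BUT UNSTABLE: THE WORST-CASE CONDITIONING THRESHOLD OF TASK-PRIORITIZED DISTILLATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Task-prioritized distillation admits a teacher's gradient for a molecule only when it agrees with that molecule's task gradient. The convergence theory of FORTE, a recent method of this kind, assumes that the student's Jacobian is nearly an isometry. We determine how far this assumption can be relaxed if a full-batch guarantee is to hold for all tasks and teachers. Let $\kappa^\star$ be the condition number of the tangent kernel after the best per-molecule rescaling. At distillation strength $\lambda$, the critical value is

$$\kappa_\lambda=\left(\frac{\sqrt{1+\lambda}+1}{\sqrt{1+\lambda}-1}\right)^2,\qquad \kappa_1\approx 33.97 .$$

For any encoder and any smooth loss bounded below, FORTE with a suitable step reaches stationarity at rate $O(1/T)$ if $\kappa^\star$ stays uniformly below $\kappa_\lambda$. Our main result is a converse for linear readouts of dimension $d\ge2$ on *any* fixed nonzero features of $N$ molecules. Above the threshold, there is a least-squares task with missing labels and two frozen teachers on which FORTE is repelled from a global minimizer at every step size. Supervised training and both uniform distillation baselines converge locally on the same instance. Apart from FORTE's numerical null-route constant, the two thresholds coincide when $d\ge2\sqrt N$. For every $N$, their ratio is at most $\pi^2/4$ and is $1+O(1/d)$. For readouts on pooled random ReLU graph features, the worst-case safe strength is $O(N^{-1/2})$ with high probability, however wide the network is.

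## 1 INTRODUCTION

A student that learns from several teachers must decide which of their signals to accept. FORTE (Anonymous, 2027) decides separately for each molecule, in representation space. It rescales the teacher gradients, discards those that oppose the task gradient, and mixes the rest. Each molecule then carries a certificate that its auxiliary gradient helps its own loss.

Molecules share parameters, however, so an update that helps one can harm another. The analysis of FORTE controls this interaction by a restricted isometry assumption, which it derives for graph networks from a nearly diagonal kernel. Molecules with common substructures need not have such a kernel. It is therefore natural to ask whether good conditioning is needed by the method or only by its proof.

We show that, in the worst case over tasks and teachers, the method needs it. Our converse applies to every readout kernel above an explicit threshold. The main difficulty is that one bad step does not imply instability, since the molecules that improve may stop supplying the gradients that harm the others. We need a direction along which all participating molecules get worse together. We obtain it from a variational problem whose maximizer the kernel rotates by *the same angle at every molecule in its support*. This is why the result loses no factor depending on $N$.

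Earlier work is discussed in Appendix A. We make three contributions:

- We compute the **exact worst-case transfer** of FORTE's certificate to parameter space, for any Jacobian.
- We prove a **converse for every readout kernel**, exact for $d\ge2\sqrt N$ up to the null-route constant. It uses FORTE's actual calibration, moving average, filter and softmax.
- We extend the obstruction to **all rotation-equivariant, homogeneous per-molecule routers**, and show that **width does not remove it** for random ReLU features.

## 2 THE CONDITIONING THRESHOLD

### 2.1 The Student and the Router

**The Student Model.** Molecule $i\in[N]$ has representation $h_i(\theta)\in\mathbb R^d$, Jacobian $J_i\neq0$, task loss $f_i$, and task gradient $g_i=\nabla_{h_i}f_i$. The objective is $F=\frac1N\sum_if_i$. Given auxiliary gradients $a_i$, full-batch training performs

$$\theta\leftarrow\theta-\eta(G+\lambda A),\qquad G=\frac1N\sum_iJ_i^\top g_i,\qquad A=\frac1N\sum_iJ_i^\top a_i .$$

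The tangent kernel $K$ has blocks $J_iJ_j^\top/N$. A *readout student* has $h_i=Wz_i$ with fixed nonzero features $z_i\in\mathbb R^m$. Its kernel is $Q\otimes I_d$, where $Q_{ij}=z_i^\top z_j/N$. For a family of vectors $x=(x_i)$, we write $(Qx)_i=\sum_jQ_{ij}x_j$ and $\langle x,y\rangle=\sum_ix_i^\top y_i$.

**The Router.** Let $u_{k,i}$ be the gradient of teacher $k$'s loss with respect to $h_i$. Let $\widehat\nu_k$ be the bias-corrected moving average of the mean norm of these gradients. It is a convex combination of norms observed so far. FORTE computes

$$\bar u_{k,i}=\min\Big\{c_{\max},\frac{\|g_i\|}{\max\{\|u_{k,i}\|,\widehat\nu_k,\varepsilon_c\}}\Big\}u_{k,i},\qquad e_{k,i}=\frac{g_i^\top\bar u_{k,i}}{\|g_i\|^2}.$$

We use the published compatibility threshold, so teacher $k$ is admitted when $e_{k,i}>0$. With sums over admitted teachers,

$$\omega_{k,i}=\frac{\exp(e_{k,i}/\tau)}{\varepsilon_\omega+\sum_j\exp(e_{j,i}/\tau)},\qquad a_i=\Big(\sum_k\omega_{k,i}e_{k,i}\Big)\sum_k\omega_{k,i}\bar u_{k,i},$$

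and $a_i=0$ if $g_i=0$. The constants $\tau,c_{\max},\varepsilon_\omega>0$ and $\varepsilon_c\in(0,1)$ are arbitrary. The certificate in Eq. (11) of Anonymous (2027) is equivalent to

$$\|a_i\|^2\le g_i^\top a_i,\qquad\text{that is,}\qquad \|a_i-g_i/2\|\le\|g_i\|/2. \tag{1}$$

The *raw uniform* and *normalized uniform* baselines take $a_i$ to be the average over all teachers of $u_{k,i}$ and of $\bar u_{k,i}$, respectively.

### 2.2 The Source of Instability

By (1), routing can turn $g_i$ through an angle of at most $\vartheta$, where $\sin\vartheta=\lambda/(2+\lambda)$. This angle satisfies $\cot^2(\vartheta/2)=\kappa_\lambda$.

Consider two molecules whose unit features have cosine $c$. Each is labelled for a different task, and the two head vectors form the angle $\vartheta$. Suppose that routing turns each molecule's gradient onto the *other* task's head vector. The residuals then follow $r\leftarrow(I-\eta M)r$, where $M$ is a positive multiple of

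$$\begin{pmatrix}\cos\vartheta&c\\c&\cos\vartheta\end{pmatrix}.$$

If $c>\cos\vartheta$, residuals $r_1=-r_2$ grow geometrically, because each molecule harms the other more than it helps itself. The condition is equivalent to $(1+c)/(1-c)>\kappa_\lambda$. We show that the same threshold governs arbitrary datasets.

### 2.3 Measuring the Kernel

For $K\succ0$, let $\kappa^\star(K)$ be the least condition number of $DKD$, where $D$ multiplies each molecule's block by a positive scalar. Define $\kappa^\star(Q)$ in the same way, with blocks of size one. Both are values of semidefinite programs.

Our proofs use three related quantities:

$$L(K)=\max\frac{x^\top Kx}{y^\top Ky},\qquad L_{k,l}(Q)=\max\frac{\langle x,Qx\rangle}{\langle y,Qy\rangle},\qquad L_d^\perp(Q)=\max_{k,l\ge1,\ k+l\le d}L_{k,l}(Q).$$

The first two maxima run over nonzero families with $\|x_i\|=\|y_i\|$ for every $i$. In the first, $x_i,y_i\in\mathbb R^d$. In the second, $x_i\in\mathbb R^k$ and $y_i\in\mathbb R^l$. Thus $L_d^\perp(Q)\le L_{d,d}(Q)=L(Q\otimes I_d)$. For a singular kernel, all of these quantities and $\kappa^\star$ are $+\infty$.

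### 2.4 Theoretical Guarantees

**Theorem 2.1 (Exact transfer for any encoder).** *Let $L=L(K)$. Over all $(g,a)$ satisfying (1) with $G\ne0$,*

$$\inf\frac{G^\top A}{\|G\|^2}=-\frac{(\sqrt L-1)^2}{4\sqrt L},$$

*with value $-\infty$ for singular $K$. Hence all such updates are descent directions if and only if $L<\kappa_\lambda$.*

*Suppose that $F$ is $\beta$-smooth, $F\ge F_\star$, and $L(K)\le\bar L<\kappa_\lambda$ at every iterate. Set*

$$c=1-\lambda\frac{(\sqrt{\bar L}-1)^2}{4\sqrt{\bar L}},\qquad C=1+\lambda\frac{1+\sqrt{\bar L}}2,\qquad \eta=\frac{c}{\beta C^2}.$$

*Then the parameters $w_t$, which may include a task head trained on $F$, satisfy*

$$\min_{t<T}\|\nabla F(w_t)\|^2\le\frac{2\beta C^2\,(F(w_0)-F_\star)}{c^2T}.$$

For comparison, suppose the spectrum of $K$ lies in $\alpha[1-\delta,1+\delta]$. Lemma B.3 of Anonymous (2027), minimized over its evidence level, gives the lower bound $-\delta^2/(4(1-\delta))$. At $\lambda=1$, it certifies condition numbers below $5+4\sqrt2\approx10.66$. Theorem 2.1 reaches $17+12\sqrt2\approx33.97$ and allows per-molecule rescaling. Our main theorem describes what happens beyond this point.

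**Theorem 2.2 (Instability above the threshold).** *Consider a readout student with $d\ge2$, and put $\lambda_0=\lambda/(1+\varepsilon_\omega)^2$. If $L_d^\perp(Q)>\kappa_{\lambda_0}$, there are a set $S\subseteq[N]$ and unit vectors $n_i,v_i$ such that the task and the two frozen teachers*

$$F(W)=\frac1{2N}\sum_{i\in S}(n_i^\top Wz_i)^2,\qquad \ell^{\rm kd}_{\pm,i}=\frac12\|Wz_i\pm v_i\|^2\quad(i\in[N])$$

*have the following properties.*

*(a) For every $\eta>0$, there are $\varrho>1$, $c_0,\ell_0>0$, and a nonempty open cone $\mathcal C$ such that FORTE, started at any sufficiently small $W_0\in\mathcal C$, has a finite time $T$ with*

$$F(W_t)\ge c_0\varrho^{2t}F(W_0)>0\quad(t\le T),\qquad F(W_T)\ge\ell_0 .$$

*(b) For every sufficiently small $\eta$, supervised training, raw uniform distillation and normalized uniform distillation all drive $F$ to zero geometrically from every sufficiently small $W_0$.*

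*If $L_{1,1}(Q)>\kappa_{\lambda_0}$, the $n_i$ can be chosen to take at most two values.*

The task is multi-task linear regression with missing labels. A molecule in $S$ has one label, and the others have none. The objective is convex and smooth, and it satisfies the Polyak–Łojasiewicz inequality. The errors of the two teachers cancel under averaging, and FORTE's filter destroys this cancellation. The published value $\varepsilon_\omega=10^{-8}$ makes $\lambda_0$ almost equal to $\lambda$.

**Theorem 2.3 (The thresholds meet).** *Let $\gamma_k=(\mathbb E\|Z_k\|)^2/k$, where $Z_k$ is standard Gaussian in $\mathbb R^k$. For positive definite kernels,*

$$\frac4{\pi^2}\kappa^\star(K)\le L(K)\le\kappa^\star(K),\qquad \gamma_k\gamma_l\,\kappa^\star(Q)\le L_{k,l}(Q)\le\kappa^\star(Q).$$

*For each $k,l$, the constant $\gamma_k\gamma_l$ is the best one independent of $N$. If $d\ge2\sqrt N$, then $L_d^\perp(Q)=L(Q\otimes I_d)=\kappa^\star(Q)$.*

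We have $\gamma_1=2/\pi$. The inequality $\Gamma(x+1)/\Gamma(x+\frac12)>\sqrt{x+1/4}$ for $x\geq0$ (Watson, 1959) gives $\gamma_k>1-1/(2k)$. Hence

$$L_d^\perp(Q)\ge\max\Big\{\frac4{\pi^2},\,1-\frac1{\lfloor d/2\rfloor}\Big\}\kappa^\star(Q).$$

At the published dimension $d=300$, the thresholds coincide for $N\le22{,}500$ and differ by less than $0.7\%$ for every $N$, up to the replacement of $\lambda$ by $\lambda_0$.

## 3 CONSEQUENCES

### 3.1 RQ1: Other Routers

> Can a different per-molecule rule give teachers the same influence and tolerate a worse kernel?

Let $\mathcal P(g;u)$ be the total update direction that a rule forms from a task gradient $g$ and a list $u$ of teacher gradients. Call the rule *equivariant* if it commutes with orthogonal maps applied to all its arguments. Call it *homogeneous* if $\mathcal P(\sigma g;u)=\sigma\mathcal P(g;u)$ for $\sigma\ge0$.

**Theorem 3.1.** *Let $\mathcal P$ be equivariant and homogeneous. Suppose that, for some input with $g\ne0$, its output is nonzero and forms an angle $\vartheta\in(0,\pi/2]$ with $g$. Consider any readout student with $d\ge2$ and $L_d^\perp(Q)>\cot^2(\vartheta/2)$. There are nonnegative quadratic losses $f_i$, constant teacher gradients, and an initial point such that every sequence of positive step sizes gives*

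$$F(W_T)=\prod_{t<T}(1+\eta_t)^2F(W_0)>0 .$$

**Findings.** For $d\ge2\sqrt N$, no rule in this class that attains FORTE's turning angle has a better worst-case threshold than $\kappa_\lambda$.

### 3.2 RQ2: Width

> Does a sufficiently wide random graph network stay below the threshold?

**Proposition 3.2.** *Let $z_i=\sum_vP_{i,v}\,\mathrm{ReLU}(\Theta\xi_{i,v})\in\mathbb R^m$, where $\Theta$ has independent standard Gaussian entries. The node inputs $\xi_{i,v}$ and pooling weights $P_{i,v}\ge0$ are fixed, with $\sum_vP_{i,v}\|\xi_{i,v}\|>0$ for each $i$. For every $m$, we have $L_{1,1}(Q)\ge N/10$ with probability at least $1-2e^{-N/128}$. All features are nonzero with probability at least $1-N2^{-m}$.*

Conditioning on the earlier layers, this covers a randomly initialized ReLU GCN of any depth with sum or mean pooling.

**Findings.** For $\lambda\le1$, we have $\kappa_\lambda<34/\lambda^2$. On the events above, the two-task instability of Theorem 2.2 therefore exists whenever $\lambda_0\le1$ and $N\ge340/\lambda_0^2$. The order $N^{-1/2}$ for the safe strength cannot be lowered in general. For single-node graphs with orthonormal inputs, the infinite-width kernel is proportional to $(\pi-1)I+\mathbf 1\mathbf 1^\top$. Its condition number is $1+N/(\pi-1)$, so Theorem 2.1 applies at strengths of that order.

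## 4 CONCLUSION

Per-molecule alignment guarantees descent up to a definite level of kernel conditioning. For readout students, essentially the same level marks the onset of worst-case instability.

These results concern guarantees that depend on the kernel alone. They do not contradict the conditional theorems of Anonymous (2027), whose assumption involves the particular task and teachers. They also do not assert that the published teachers cause instability. Theorem 2.2 proves escape from a minimizer and does not describe the later trajectory. For kernels not of the form $Q\otimes I_d$, we determine the descent threshold but leave the instability threshold open.

## APPENDIX

## A RELATED WORK

### A.1 Gradient Alignment

Du et al. (2018) gate auxiliary gradients in parameter space, where alignment gives descent directly. Sener and Koltun (2018) use representation gradients as a cheaper surrogate. Recent distillation methods give local guarantees for individual tokens or outputs (Li et al., 2026; Yuan and Tao, 2026). The closest work is Anonymous (2027), which supplies the certificate (1), the readout model, and sufficient conditions for convergence.

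### A.2 Angles and Diagonal Scaling

A positive definite matrix with condition number $\kappa$ turns vectors by at most $\arccos(2\sqrt\kappa/(1+\kappa))$. Adding such angles gives sufficient conditions for positivity and stability (Gustafson, 1968; Chen et al., 2021). Diagonal scalings give the standard sufficient test under block-diagonal uncertainty (Doyle, 1982). For norm-bounded blocks, that test can lose an unbounded factor as the number of blocks grows (Treil, 2000). For $d=1$, our descent question is a matrix cube problem in the sense of Ben-Tal and Nemirovski (2002).

Comparisons between optimal scaling and quantities like $L$ go back to McCarthy and Strang (1973). Golub and Varah (1974) study the related equal-modulus condition on extreme singular vectors, and Qu et al. (2024) treat the semidefinite formulation. Tselishchev (2025) proves a dimension-free rescaling theorem for frames, with a constant corresponding to $1/4$ in place of our $4/\pi^2$. He also notes that Gaussian variables improve it. The rounding and the extremal example in Theorem 2.3 adapt the little Grothendieck argument (Pisier, 2012), with the constants $\gamma_k$ of Briët et al. (2010).

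### A.3 Positioning This Work

We use these tools to compare thresholds. The new step is Lemma B.2, which passes from poor conditioning of the whole kernel to a large turning angle at every molecule of a subset. It converts a failure of descent into an instability, which we then realize with FORTE itself.

## B PROOFS

### B.1 Exact transfer to parameter space

**Lemma B.1.** *For $K\succ0$ and $L=L(K)$,*

$$\max_{g\ne0}\frac{\sum_i\|g_i\|\,\|(Kg)_i\|}{g^\top Kg}=\frac{\sqrt L+1/\sqrt L}2 .$$

*Proof.* Let $\mathcal U$ be the set of block-diagonal symmetric orthogonal matrices, and put $T_U=K^{1/2}UK^{-1/2}$. Any two vectors of equal length are exchanged by a reflection or by the identity. Therefore

$$\sqrt L=\max_{U\in\mathcal U}\|T_U\|,\qquad \sum_i\|g_i\|\|(Kg)_i\|=\max_{U\in\mathcal U}(Ug)^\top Kg .$$

Since $\mathcal U=-\mathcal U$, the maximum in the lemma is $\frac12\max_U\|T_U+T_U^\top\|$.

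Write $T=T_U$. From $T^2=I$ we get $T^\top T=(TT^\top)^{-1}$, and so

$$(T+T^\top)^2=2I+TT^\top+(TT^\top)^{-1}.$$

The singular values of $T=T^{-1}$ lie in $[1/\|T\|,\|T\|]$. Hence $\|T+T^\top\|=\|T\|+1/\|T\|$, which is increasing in $\|T\|\ge1$. □

*Proof of Theorem 2.1.* We have $G^\top A/\|G\|^2=a^\top Kg/g^\top Kg$. Minimizing over the balls in (1) gives

$$\min_aa^\top Kg=\frac12g^\top Kg-\frac12\sum_i\|g_i\|\|(Kg)_i\| .$$

For $K\succ0$, Lemma B.1 gives the formula.

For singular $K$, take $y\in\ker K$ with some $y_i\ne0$. Since $J_i\ne0$, there is $x$ with $(Kx)_i\ne0$. For $g=y+\epsilon x$, the quantity $g^\top Kg$ is positive and of order $\epsilon^2$, while the sum is at least of order $\epsilon$. The infimum is therefore $-\infty$.

The inequality $\lambda(\sqrt L-1)^2<4\sqrt L$ is equivalent to $\sqrt{1+\lambda}\,(\sqrt L-1)<\sqrt L+1$, and hence to $L<\kappa_\lambda$.

For convergence, write $a=(g+x)/2$ with $\|x_i\|\le\|g_i\|$. The family $x$ is a convex combination of families whose block norms equal those of $g$. Thus $x^\top Kx\le\bar L\,g^\top Kg$, and $\|A\|\le\frac12(1+\sqrt{\bar L})\|G\|$. It follows that

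$$G^\top(G+\lambda A)\ge c\|G\|^2,\qquad\|G+\lambda A\|\le C\|G\| .$$

Since $c\le1\le C$, both bounds persist when the head gradient is appended to both vectors. Smoothness gives

$$F(w_{t+1})\le F(w_t)-\frac{c^2}{2\beta C^2}\|\nabla F(w_t)\|^2 .$$

Summing over $t$ completes the proof. □

### B.2 A direction that raises every participating loss

**Lemma B.2.** *Let $Q\succeq0$ have positive diagonal, and let $\vartheta\in(0,\pi/2]$. Suppose that $k+l\le d$ and $L_{k,l}(Q)>\cot^2(\vartheta/2)$. There are a nonzero family $p\in(\mathbb R^d)^N$ and unit vectors $n_i$ such that*

$$\angle(n_i,p_i)=\vartheta\quad\text{and}\quad n_i^\top(Qp)_i<0\qquad\text{whenever }p_i\ne0. \tag{2}$$

*If $k=l=1$, these $n_i$ take at most two values up to sign.*

*Proof.* We first find $p$ such that, on its support, $(Qp)_i$ is nonzero and forms a common angle $\phi\in(\pi/2-\vartheta,\pi/2)$ with $p_i$.

Suppose that $Q\succ0$, and let $(x,y)$ attain $L=L_{k,l}(Q)$. This pair maximizes

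$$\Phi=\langle x,Qx\rangle-L\langle y,Qy\rangle$$

subject to $\|x_i\|^2=\|y_i\|^2$ for all $i$. Fix $i$ with $x_i\ne0$ and vary only $(x_i,y_i)$. The constraint has nonzero gradient there, so some multiplier $\mu_i$ satisfies

$$(Qx)_i=\mu_ix_i,\qquad L\,(Qy)_i=\mu_iy_i .$$

Replacing $x_i$ by $-x_i$ is feasible and changes $\Phi$ by $4(Q_{ii}-\mu_i)\|x_i\|^2$. Hence $\mu_i\ge Q_{ii}>0$.

Place the two families in orthogonal coordinates, padding with zeros if necessary:

$$p_i=(x_i,\sqrt L\,y_i).$$

On the support, $(Qp)_i=\mu_i(x_i,y_i/\sqrt L)$. Since $\|x_i\|=\|y_i\|$, the cosine between $p_i$ and $(Qp)_i$ is $2\sqrt L/(1+L)$, independently of $i$. It lies in $(0,\sin\vartheta)$ because $L>\cot^2(\vartheta/2)\geq1$.

Suppose instead that $Q$ is singular. Take a nonzero $y\in\mathbb R^N$ with $Qy=0$, and let $x\in\mathbb R^N$ maximize $x^\top Qx$ subject to $|x_i|=|y_i|$. The same sign change shows that $(Qx)_i=\mu_ix_i$ with $\mu_i>0$ on the support. For $p_i=(x_i,Ry_i)$, we get $(Qp)_i=\mu_i(x_i,0)$ there. The common angle is $\arctan R$, which suffices for large $R$.

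In either case, obtain $n_i$ by rotating $p_i/\|p_i\|$ through $\vartheta$, away from $(Qp)_i$, in the plane of these two vectors. Its angle with $(Qp)_i$ is $\vartheta+\phi\in(\pi/2,\pi)$, which proves (2).

If $k=l=1$, these planar configurations are, up to positive scalings, images of one configuration under $\mathrm{diag}(\pm1,\pm1)$. This leaves two choices of $n_i$ up to sign. □

### B.3 Instability of the actual router

*Proof of Theorem 2.2.*

**Step 1: the teacher angle.** Set

$$s=\cos\psi=(2+\lambda_0)^{-1/2},\qquad \omega=(1+\varepsilon_\omega e^{-s/\tau})^{-1},\qquad \lambda'=\lambda\omega^2\ge\lambda_0,$$

with $\psi$ acute. For unit vectors $n,v$ with $n^\top v=s$, the vector $b=n+\lambda'sv$ forms with $n$ the angle

$$\vartheta=\psi-\arctan\frac{\tan\psi}{1+\lambda'}\in(0,\pi/2).$$

Since $\tan\psi=\sqrt{1+\lambda_0}$, we have $\vartheta\ge2\psi-\pi/2$. Thus

$$\cot^2(\vartheta/2)\le\cot^2(\psi-\pi/4)=\kappa_{\lambda_0}.$$

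Apply Lemma B.2, using $k=l=1$ if $L_{1,1}(Q)>\kappa_{\lambda_0}$. The sign of $n_i$ does not affect $F$, so this choice gives the two-task claim.

Let $S_0$ be the support of $p$. For $i\in S_0$, map $(n,b/\|b\|)$ orthogonally to $(n_i,p_i/\|p_i\|)$, and let $v_i$ be the image of $v$. Then

$$n_i^\top v_i=s,\qquad b_i:=n_i+\lambda'sv_i,\qquad p_i=\alpha_ib_i\ \text{ with }\alpha_i>0 .$$

Choose the remaining unit vectors $v_i$ arbitrarily.

**Step 2: the labelled set.** Define $M_{ij}=Q_{ij}\,n_i^\top b_j$ on $S_0$. By (2), every entry of $M\alpha$ is negative. Hence $(M+E)\alpha=0$ for some positive diagonal matrix $E$. Following Fiedler and Pták (1966), expand

$$0=\det(M+E)=\sum_{S\subseteq S_0}\det M_S\prod_{i\in S_0\setminus S}E_{ii}.$$

The term for the empty set is positive, so some principal submatrix has $\det M_S<0$. Fix this $S$. The real matrix $M_S$ then has a real eigenvalue $-\mu<0$.

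**Step 3: the local dynamics.** Let $r=\mathcal RW=(n_i^\top Wz_i)_{i\in S}$. Then $g_i=r_in_i$ on $S$, and $g_i=0$ elsewhere. Suppose that all iterates up to time $t$ have Frobenius norm at most $\epsilon$. The implied constants below depend on the instance, $\eta$ and the routing constants, but not on $t$ or $\epsilon$.

Every teacher gradient so far equals $\pm v_i+O(\epsilon)$, so $\widehat\nu_\pm=1+O(\epsilon)$. Also $\|g_i\|=O(\epsilon)$. For small $\epsilon$, neither $c_{\max}$ nor $\varepsilon_c$ is active. When $r_i\ne0$, we therefore have

$$\bar u_{\pm,i}=|r_i|\big(\pm v_i+O(\epsilon)\big),\qquad e_{\pm,i}=\pm\operatorname{sign}(r_i)\,s+O(\epsilon). \tag{3}$$

Exactly one teacher is admitted, with weight $\omega+O(\epsilon)$. Thus $g_i+\lambda a_i=r_i(b_i+O(\epsilon))$, which also holds when $r_i=0$. Consequently,

$$\|r_{t+1}-Br_t\|=O(\epsilon)\|r_t\|,\qquad \|W_{t+1}-W_t\|=O(\|r_t\|),\qquad B=I-\eta M_S. \tag{4}$$

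**Step 4: escape.** The matrix $B$ has the eigenvalue $1+\eta\mu$. Choose $\varrho\in(1,1+\eta\mu)$ different from the modulus of every eigenvalue. Split $r=r^+ +r^-$ along the invariant subspaces for eigenvalues of modulus above and below $\varrho$. For some $\delta>0$, these subspaces have norms with

$$|Br^+|\ge(\varrho+\delta)|r^+|,\qquad |Br^-|\le(\varrho-\delta)|r^-| .$$

Put $|r|=\max\{|r^+|,|r^-|\}$. Fix $\epsilon$ so small that the error in (4) is at most $\delta|r_t|$ in this norm. If $|r_t^+|\ge|r_t^-|$, then

$$|r_{t+1}^+|\ge\varrho|r_t|\ge|r_{t+1}^-| . \tag{5}$$

Let $\mathcal C$ be the open cone of all $W$ with $|r^+|>|r^-|$. It is nonempty. Indeed, if $M_Sy=-\mu y$ with $y\ne0$, then $W=-\frac1{\mu N}\sum_{j\in S}y_jb_jz_j^\top$ has residual $y$.

Start in $\mathcal C$ with $\|W_0\|\le\epsilon/2$, and let $T$ be the first time that $\|W_T\|>\epsilon$. By (5), $|r_{t+1}|\ge\varrho|r_t|$ for all $t<T$, so $T$ is finite. By (4), for a constant $C_1$,

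$$\frac\epsilon2\le C_1\sum_{t<T}|r_t|\le\frac{C_1|r_T|}{\varrho-1}.$$

Since $F=\|r\|^2/(2N)$ and the two norms are equivalent, (a) follows.

**Step 5: the baselines.** Supervised training is gradient descent on the convex quadratic $F$. Raw uniform distillation is gradient descent on $F+\frac\lambda{2N}\sum_i\|Wz_i\|^2$, up to an additive constant. Both quadratics have minimum zero and are at least $F$. For small $\eta$, gradient descent drives their values to zero geometrically.

For normalized uniform distillation, averaging the two vectors in (3) gives $g_i+\lambda a_i=r_i(n_i+O(\epsilon))$. Hence (4) holds with $B=I-\frac\eta N\mathcal R\mathcal R^*$. For small $\eta$, this matrix is a strict contraction on the range of $\mathcal R$, which contains every $r_t$. For small $\epsilon$, the residual therefore decays geometrically while the iterates remain in the ball. Their total movement is $O(\|r_0\|)$, so they never leave the ball if $W_0$ is small enough. This proves (b). □

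**Remark B.3 (Trained heads).** Part (a) also holds when a bias-free linear task head and linear projection heads are trained with the same step, starting from the values above (the identity for the projections). Take the $\epsilon$-ball in the joint parameter space. In that ball, $g_i=r_i(n_i+O(\epsilon))$ and the teacher gradients are still $\pm v_i+O(\epsilon)$. Each step moves the task head by $O(\epsilon\|r_t\|)$ and the projection heads by $O(\|r_t\|)$. Thus (4) holds for the joint parameters, and Step 4 applies unchanged.

### B.4 Comparison with optimal diagonal scaling

*Proof of Theorem 2.3.*

**Upper bounds.** Both $L$ and $L_{k,l}$ are at most the condition number, and both are invariant under per-molecule rescaling. They are therefore at most $\kappa^\star$.

**Duality.** The number $\kappa^\star(K)$ is the least $t$ for which $K\preceq\Delta\preceq tK$ holds for some $\Delta=\mathrm{diag}(\Delta_iI)$. The dual program is

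$$\max\big\{\operatorname{tr}KX:\ X,Y\succeq0,\ \operatorname{tr}KY=1,\ \operatorname{tr}X_{ii}=\operatorname{tr}Y_{ii}\text{ for all }i\big\}. \tag{6}$$

Both programs are strictly feasible, so their optima are attained and equal. At optimal points,

$$\kappa^\star=\operatorname{tr}KX\le\operatorname{tr}\Delta X=\operatorname{tr}\Delta Y\le\kappa^\star .$$

Hence $KX=\Delta X$. Writing $\sigma_i^2=\operatorname{tr}X_{ii}$, we also have $\sum_i\Delta_i\sigma_i^2=\kappa^\star$.

**Lower bounds.** Draw independent $\xi\sim\mathcal N(0,X)$ and $y\sim\mathcal N(0,Y)$. Put $x_i=\|y_i\|\xi_i/\|\xi_i\|$, with $x_i=0$ if $\sigma_i=0$.

Every centered Gaussian vector $Z$ satisfies $\mathbb E\|Z\|\ge\sqrt{2/\pi}\,(\mathbb E\|Z\|^2)^{1/2}$. This follows by diagonalizing its covariance and using concavity of the square root. Since $K\xi=\Delta\xi$ almost surely,

$$\mathbb E\,x^\top K\xi=\sum_i\Delta_i\,\mathbb E\|y_i\|\,\mathbb E\|\xi_i\|\ge\frac2\pi\kappa^\star .$$

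On the other hand, $\mathbb E\,x^\top Kx\le L\,\mathbb E\,y^\top Ky=L$ and $\mathbb E\,\xi^\top K\xi=\kappa^\star$. Cauchy–Schwarz gives $L\ge(4/\pi^2)\kappa^\star$.

For $L_{k,l}$, solve (6) for $Q$. Give $\xi$ $k$ independent columns with law $\mathcal N(0,X/k)$, and give $y$ $l$ independent columns with law $\mathcal N(0,Y/l)$. Then $\mathbb E\|y_i\|\,\mathbb E\|\xi_i\|=\sqrt{\gamma_k\gamma_l}\,\sigma_i^2$, and the same calculation applies.

**Equality.** We use the rank argument of Pataki (1998). The feasible set of (6) for $Q$ is compact, so an extreme point $(X,Y)$ is optimal. Let its ranks be $k,l\ge1$. We must have

$$\frac{k(k+1)}2+\frac{l(l+1)}2\le N+1.$$

Otherwise, a nonzero pair of symmetric perturbations supported on the ranges of $X$ and $Y$ would preserve all $N+1$ equations, contradicting extremality.

It follows that $(k+l+1)^2\le4N+5\le(2\sqrt N+1)^2$, so $k+l\le2\sqrt N$. Factor $X=xx^\top$ and $Y=yy^\top$. The rows of $x$ and $y$ are feasible for $L_{k,l}$ and attain $\kappa^\star$.

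**Sharpness.** Fix $\epsilon>0$. For $B\in\mathbb R^{j\times n}$, the quantity $\mathbb E\|BZ_n\|$ is concave and symmetric in the squared singular values of $B$. It is therefore at most $\sqrt{\gamma_j}\|B\|_F$. For $\zeta$ uniform on the sphere of radius $\sqrt n$, this gives $\mathbb E\|B\zeta\|\le\sqrt{\gamma_j/\gamma_n}\,\|B\|_F$.

The functions $\zeta\mapsto\|B\zeta\|$ with $\|B\|_F=1$ are 1-Lipschitz, and $\gamma_n\to1$. For large $n$, we can thus choose a finite multiset $\Omega$ on the sphere with

$$\mathbb E_\Omega\|B\zeta\|\le(1+\epsilon)\sqrt{\gamma_j}\,\|B\|_F\qquad\big(B\in\mathbb R^{j\times n},\ j\in\{k,l\}\big). \tag{7}$$

Symmetrize $\Omega$ under signed permutations of the coordinates. This preserves (7) and gives $\mathbb E_\Omega\zeta=0$ and $\mathbb E_\Omega\zeta\zeta^\top=I$.

Index molecules by $(\zeta,\zeta')\in\Omega^2$, and use mean-square norms. Let $\Pi_+$ and $\Pi_-$ project onto the linear functions of $\zeta$ and of $\zeta'$, respectively. Their ranges are orthogonal, and both have constant diagonal $n/N$. For $\kappa>1$, set

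$$Q_\kappa=\kappa^{1/2}\Pi_++\kappa^{-1/2}\Pi_-+(I-\Pi_+-\Pi_-).$$

Its condition number is $\kappa$. A multiple of $(\Pi_+,\Pi_-)$ is feasible in (6) with value $\kappa$, so $\kappa^\star(Q_\kappa)=\kappa$.

Take a maximizing pair for $L_{k,l}(Q_\kappa)$ with $\|x\|=\|y\|=1$. Then

$$\gamma_k\gamma_l\le\frac{L_{k,l}(Q_\kappa)}\kappa\le\frac{\|\Pi_+x\|^2+\kappa^{-1/2}}{\|\Pi_-y\|^2+\kappa^{1/2}\|y-\Pi_-y\|^2}.$$

The denominator is at least one, and the left inequality forces $\|y-\Pi_-y\|\to0$ as $\kappa\to\infty$. Every limit pair therefore has $y=B'\zeta'$ with $\|B'\|_F=1$. The pointwise lengths of $x$ and $y$ agree, so independence and (7) give

$$\|\Pi_+x\|=\max_{\|B\|_F=1}\mathbb E\,x^\top B\zeta\le\mathbb E\|B'\zeta'\|\max_{\|B\|_F=1}\mathbb E\|B\zeta\|\le(1+\epsilon)^2\sqrt{\gamma_k\gamma_l}.$$

Hence $\limsup_{\kappa\to\infty} L_{k,l}(Q_\kappa)/\kappa\le(1+\epsilon)^4\gamma_k\gamma_l$. Since $\epsilon$ is arbitrary, the constant is optimal. □

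### B.5 General routers and ReLU features

*Proof of Theorem 3.1.* Take $p$ and $n_i$ from Lemma B.2. By equivariance and homogeneity, each $i$ with $p_i\ne0$ has teacher gradients $u^{(i)}$ and a scalar $c_i>0$ such that $\mathcal P(c_in_i;u^{(i)})=p_i$.

Set $W_0=-\frac1N\sum_jp_jz_j^\top$. By (2), $n_i^\top W_0z_i=-n_i^\top(Qp)_i>0$ on the support of $p$. There, define

$$f_i(h)=\frac{c_i\,(n_i^\top h)^2}{2\,n_i^\top W_0z_i},$$

and set $f_i=0$ elsewhere. At $W=\sigma W_0$ with $\sigma>0$, the task gradient on the support is $\sigma c_in_i$. Every molecule thus has routed direction $\sigma p_i$, and the next iterate is

$$W-\frac{\eta_t\sigma}N\sum_ip_iz_i^\top=(1+\eta_t)W .$$

The claim follows by induction. □

*Proof of Proposition 3.2.* Each coordinate of $z_i$ is positive with probability at least $1/2$, independently across coordinates. A union bound gives the claim about nonzero features.

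If $Q$ is singular, then $L_{1,1}=\infty$. We may therefore assume $m\ge N$ and bound $L_{1,1}$ only when $Q\succ0$. Rescale the molecules so that $\sum_vP_{i,v}\|\xi_{i,v}\|=1$, which does not change $L_{1,1}$.

Averaging over random signs shows that some $y\in\{\pm1\}^N$ has $y^\top Qy\le\operatorname{tr}Q$. Taking $x=\mathbf 1$ and applying Cauchy–Schwarz gives

$$L_{1,1}\ge\frac{\|\sum_iz_i\|^2}{\sum_i\|z_i\|^2}\ge N\frac{M_1^2}{M_2^2},\qquad M_1=\frac1{mN}\sum_{i,j}z_{i,j},\qquad M_2=\Big(\frac1{mN}\sum_{i,j}z_{i,j}^2\Big)^{1/2}.$$

We have $\mathbb EM_1=(2\pi)^{-1/2}$. The inequalities of Jensen and Minkowski give $\mathbb EM_2\le2^{-1/2}$.

Each $z_i$ is 1-Lipschitz in $\Theta$ for the Frobenius norm, so $M_1$ and $M_2$ are $m^{-1/2}$-Lipschitz. By Gaussian concentration, a one-sided deviation of $1/8$ from the mean has probability at most $e^{-m/128}$ for each of them. Outside these two events,

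$$L_{1,1}\ge N\left(\frac{(2\pi)^{-1/2}-1/8}{2^{-1/2}+1/8}\right)^2>\frac N{10}.\qquad\square$$
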